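# A direct proof of the data-driven bound on the nonlinearity measure of polynomial systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin and Allgöwer showed that a feasible point of a semi-definite program, built from noisy input-state samples, gives a linear model of an unknown discrete-time polynomial system and an upper bound on its additive error nonlinearity measure. They assume known monomials that include the state and the input, a known output map, ellipsoidal noise bounds, and trajectories that start at the origin and remain in a given semi-algebraic set. We give a short, self-contained proof under the same assumptions. Evaluating their linear matrix inequality at one explicit vector gives a dissipation inequality, and summing it gives the bound. The same inequality shows that the state matrix of the linear model is Schur, although the matrix inequality is not strict.

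**Index Terms.** Data-driven system analysis, nonlinearity measures, linear matrix inequalities.

## I. Introduction

A linear model of a nonlinear plant can be used for robust control if a bound on its error is available. The additive error nonlinearity measure (AE-NLM) [2], [3] is the best such bound in the sense of the $\ell_2$-gain. If the plant is known only through noisy samples, the bound has to hold for every plant that could have produced them. Set-membership methods address this by enclosing the unknown coefficients in quadratic matrix inequalities, as in [4] for linear and [5] for polynomial systems. A survey is given in [6].

In this setting, the main result of Martin and Allgöwer [1, Theorem 10] computes a linear model and an error bound simultaneously from linear matrix inequalities (LMIs). Their proof, the only one known to us, first establishes a sum-of-squares (SOS) test for a fixed model by a generalized S-procedure. It turns this test into a matrix inequality by Finsler's lemma. It then partitions the Lyapunov matrix and its inverse, applies two congruence transformations, and takes a Schur complement.

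The underlying change of variables comes from output-feedback synthesis [7]–[9], and Lyapunov matrices with repeated blocks, as in (9) below, are familiar from [8] and from robust filtering [10], [11]. Storage functions that are block diagonal in the state and an estimation error are also standard in observer design, see, e.g., [12]. None of these ideas is new here. Our observation is that the LMI of [1], read in state and error coordinates, can be checked directly by substitution.

This note makes three contributions. First, Lemma 5 and Theorem 6 prove the theorem of [1] by one evaluation of the LMI and a telescoping sum. No result of [1] is used, and the intermediate SOS test, Finsler's lemma, and the partitioned Lyapunov matrix with its inverse are not needed. Second, Theorem 6 shows that the state matrix of the model is Schur. In [1], this is inferred from the finite gain of the error system, which leaves uncontrollable and unobservable modes open. Third, Proposition 4 verifies by a single argument that all three data-based sets of [1] contain the true coefficients.

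Section II fixes the setting and Section III treats the data. Section IV proves the theorem, and Section V carries the proof over to integral quadratic constraints (IQCs). Results of [1] are numbered as in its arXiv version.

## II. Problem formulation

### A. Notation

We write $(a,b)$ for stacked column vectors, $\|a\|$ for the Euclidean norm, and $\|a\|_P^2=a^TPa$. A symmetric matrix is called non-negative or non-positive on a subspace if its quadratic form has that sign there. A square matrix is Schur if its eigenvalues lie in the open unit disc. For a sequence $u$, the sequence $u_T$ agrees with $u$ up to time $T$ and vanishes afterwards.

### B. System and nonlinearity measure

Consider the system $H:u\mapsto y$ given by

$$
x(t+1)=F^*z(x(t),u(t)),\qquad y(t)=H^*z(x(t),u(t)),\qquad x(0)=0, \tag{1}
$$

with $x\in\mathbb R^{n_x}$, $u\in\mathbb R^{n_u}$, and $y\in\mathbb R^{n_y}$. The vector $z$ of $n_z$ monomials and the matrix $H^*$ are known, while $F^*$ is unknown. For given polynomials $p_1,\dots,p_{n_P}$, let $\mathcal U$ be a set of inputs whose trajectories remain in

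$$
\mathbb P=\{(x,u):p_i(x,u)\le0,\ i=1,\dots,n_P\}.
$$

We compare $H$ with linear models $G:u\mapsto y_\Psi$ of order $n_x$,

$$
x_\Psi(t+1)=A_\Psi x_\Psi(t)+B_\Psi u(t),\qquad y_\Psi(t)=C_\Psi x_\Psi(t)+D_\Psi u(t),\qquad x_\Psi(0)=0. \tag{2}
$$

**Definition 1 (AE-NLM).** With $\mathcal G$ the set of models (2) for which $A_\Psi$ is Schur,

$$
\Phi_{\rm AE}^{\mathcal U,\mathcal G}=\inf_{G\in\mathcal G}\ \sup_{u\in\mathcal U,\ T\ge0,\ u_T\ne0}\frac{\|H(u)_T-G(u)_T\|_{\ell_2}}{\|u_T\|_{\ell_2}}.
$$

### C. Data

The available samples $(\tilde x_i^+,\tilde x_i,\tilde u_i)$, $i=1,\dots,S$, satisfy $\tilde x_i^+=F^*\tilde z_i+\tilde d_i$, where $\tilde z_i=z(\tilde x_i,\tilde u_i)$ and $\tilde d_i$ is unknown.

**Assumption 2 (Noise bound).** For each $i$, we have $(1,\tilde d_i)^T\Theta_i(1,\tilde d_i)\le0$ for a known invertible symmetric matrix $\Theta_i$ whose lower right $n_x\times n_x$ block is positive definite.

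## III. Data-based set-membership for the coefficient matrix

The data enter the theorem through a set

$$
\Sigma_F=\{F:\ (\zeta,F\zeta)^T\Delta_{*j}(\zeta,F\zeta)\le0\ \text{ for all }\zeta\in\mathbb R^{n_z},\ j=1,\dots,n_S\} \tag{3}
$$

that contains $F^*$. A reader who accepts this inclusion can continue with Section IV.

To describe the three sets of [1], write the matrices of [1, Lemma 7] in the factored form

$$
\Delta_i=-E_i^T\Theta_i^{-1}E_i,\qquad E_i=\begin{bmatrix}\tilde z_i^T&-(\tilde x_i^+)^T\\0&I_{n_x}\end{bmatrix}.
$$

In all three sets, each $\Delta_{*j}$ equals $-J\Gamma^{-1}J$, where $J=\operatorname{diag}(I_{n_z},-I_{n_x})$ and $\Gamma$ is chosen as follows.

- For the cumulative set $\Sigma_{\rm c}$, the matrix $\Gamma$ is the sum of all $\Delta_i$. For the window-based set $\Sigma_{\rm w}$, there is one $\Gamma$ for each window of consecutive samples, namely the sum of the $\Delta_i$ in that window. As in [1], these sums are assumed to be invertible.
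- For the pointwise set $\Sigma_{\rm p}$, one takes $\Gamma_1\succ0$, $\Gamma_2$, and $\alpha_1,\dots,\alpha_S\ge0$ with

$$
\begin{bmatrix}\Gamma_1&\Gamma_2&0\\\Gamma_2^T&-I&\Gamma_2^T\\0&\Gamma_2&-\Gamma_1\end{bmatrix}\preceq\sum_{i=1}^S\alpha_i\begin{bmatrix}\Delta_i&0\\0&0\end{bmatrix}. \tag{4}
$$

In this last case, $\Gamma$ is the matrix of the non-degenerate quadratic form $(a,b)\mapsto\|a+\Gamma_1^{-1}\Gamma_2b\|_{\Gamma_1}^2-\|b\|^2$.

We need only the following non-strict form of the well-known dualization lemma [9]. See [13] for a proof of a related statement by inertia.

**Lemma 3 (Signs of an inverse).** Let $\Gamma$ be symmetric and invertible, non-negative on a subspace $\mathcal S_+$, and non-positive on a subspace $\mathcal S_-$, where $\mathcal S_++\mathcal S_-$ is the whole space. Then $\Gamma^{-1}$ is non-negative on $\mathcal S_-^\perp$ and non-positive on $\mathcal S_+^\perp$.

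*Proof.* For $a\perp\mathcal S_-$, write $\Gamma^{-1}a=b+c$ with $b\in\mathcal S_+$ and $c\in\mathcal S_-$. Since $c^Ta=0$,

$$
a^T\Gamma^{-1}a=(b-c)^Ta=(b-c)^T\Gamma(b+c)=b^T\Gamma b-c^T\Gamma c\ge0.
$$

For the second claim, apply the first to $-\Gamma$. ∎

**Proposition 4 (Inclusion of the true coefficients).** Under Assumption 2, each of the sets $\Sigma_{\rm c}$, $\Sigma_{\rm w}$, and $\Sigma_{\rm p}$ defined above contains $F^*$.

*Proof.* The matrix $\Theta_i$ is non-negative on $\{0\}\times\mathbb R^{n_x}$ and non-positive on the line spanned by $(1,\tilde d_i)$. The vector $E_i(a,0)=(\tilde z_i^Ta,0)$ is orthogonal to the first subspace, and $E_i(F^{*T}b,b)=(-\tilde d_i^Tb,b)$ is orthogonal to the second. By Lemma 3, $\Delta_i$ is non-negative on $\mathcal S_+=\mathbb R^{n_z}\times\{0\}$ and non-positive on $\mathcal S_-=\{(F^{*T}b,b):b\in\mathbb R^{n_x}\}$.

Each $\Gamma$ has the same two signs. For sums of the $\Delta_i$, this is immediate. For $\Sigma_{\rm p}$, the first sign follows from $\Gamma_1\succ0$. The second follows from $\Gamma\preceq\sum_i\alpha_i\Delta_i$, which is (4) evaluated at $(a,b,\Gamma_1^{-1}\Gamma_2b)$.

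Finally, $J(\zeta,F^*\zeta)=(\zeta,-F^*\zeta)$ is orthogonal to $\mathcal S_-$. Hence Lemma 3 gives $(\zeta,F^*\zeta)^TJ\Gamma^{-1}J(\zeta,F^*\zeta)\ge0$. ∎

## IV. Data-driven inference on the AE-NLM

We first state the conditions of [1, Theorem 10], writing $W$ for the variable $Y^{-1}$. Suppose that $z$ contains the state and the input, so that

$$
x=T_xz(x,u),\qquad u=T_uz(x,u) \tag{5}
$$

for constant matrices $T_x$ and $T_u$. The decision variables are:

- symmetric matrices $X,W\in\mathbb R^{n_x\times n_x}$ and a scalar $\Phi>0$;
- matrices $\tilde K\in\mathbb R^{n_x\times n_x}$, $L\in\mathbb R^{n_x\times n_u}$, $\tilde M\in\mathbb R^{n_y\times n_x}$, and $N\in\mathbb R^{n_y\times n_u}$;
- scalars $\tau_{\Sigma1},\dots,\tau_{\Sigma n_S},\tau_x\ge0$;
- SOS polynomials $\sigma_i$ and symmetric matrices $P_i$ with $\sigma_ip_i=z^TP_iz$ for $i=1,\dots,n_P$.

In [1], $\sigma_i$ and $P_i$ depend linearly on a coefficient vector, which plays no role in the proof. We collect the multipliers in the quadratic form

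$$
q(\zeta,w)=\sum_{j=1}^{n_S}\tau_{\Sigma j}(\zeta,w)^T\Delta_{*j}(\zeta,w)+\sum_{i=1}^{n_P}\zeta^TP_i\zeta. \tag{6}
$$

For $v=(\xi,\zeta,w)$ with $\xi=(\xi_1,\xi_2)$, where $\xi_1,\xi_2,w\in\mathbb R^{n_x}$ and $\zeta\in\mathbb R^{n_z}$, define a symmetric matrix $Q$ and a matrix $\Omega$ by

$$
v^TQv=\xi^T\mathcal P\xi+\Phi\|T_u\zeta\|^2+q(\zeta,w)+\tau_x\|\xi_1+\xi_2-T_x\zeta\|^2, \tag{7}
$$

$$
\Omega=\begin{bmatrix}0&0&0&W\\\tilde K&0&LT_u&X\\-\tilde M&0&H^*-NT_u&0\end{bmatrix}. \tag{8}
$$

The two LMIs of [1] are

$$
\mathcal P:=\begin{bmatrix}W&W\\W&X\end{bmatrix}\succ0,\qquad\begin{bmatrix}Q&\Omega^T\\\Omega&\operatorname{diag}(\mathcal P,\Phi I)\end{bmatrix}\succeq0. \tag{9}
$$

The idea is to read $\xi_1$ as the state $\eta$ of the linear model and $\xi_2$ as its deviation $x-\eta$ from the plant. With $R=X-W$ and $\xi=(\eta,x-\eta)$, we have

$$
\mathcal P\xi=(Wx,\ Xx-R\eta),\qquad\xi^T\mathcal P\xi=\|x\|_W^2+\|x-\eta\|_R^2=:\lambda(x,\eta). \tag{10}
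$$

In particular, $\mathcal P\succ0$ is equivalent to $W\succ0$ and $R\succ0$. The function $\lambda$ will be a storage function in the sense of [14].

**Lemma 5 (Dissipation inequality).** Suppose that (9) holds. For arbitrary $\zeta\in\mathbb R^{n_z}$ and $\eta,w\in\mathbb R^{n_x}$, put

$$
x=T_x\zeta,\qquad u=T_u\zeta,\qquad\eta^+=-R^{-1}(\tilde K\eta+Lu),\qquad e=H^*\zeta-\tilde M\eta-Nu.
$$

Then

$$
\lambda(w,\eta^+)-\lambda(x,\eta)\le\Phi\|u\|^2-\tfrac1\Phi\|e\|^2+q(\zeta,w). \tag{11}
$$

*Proof.* Take $v=(\eta,\,x-\eta,\,\zeta,\,w)$ and $s=(\eta^+,\,w-\eta^+,\,e/\Phi)$, and let $D=\operatorname{diag}(\mathcal P,\Phi I)$. By (8) and (10),

$$
\Omega v=(Ww,\ Xw-R\eta^+,\ e)=Ds.
$$

Evaluating the second LMI in (9) at $(v,-s)$ therefore gives

$$
0\le v^TQv-s^TDs=\Big[\lambda(x,\eta)+\Phi\|u\|^2+q(\zeta,w)\Big]-\Big[\lambda(w,\eta^+)+\tfrac1\Phi\|e\|^2\Big].\qquad∎
$$

**Theorem 6 (Bound on the AE-NLM; [1, Theorem 10]).** Let (5) hold, and let $\Sigma_F$ be a set of the form (3) that contains $F^*$, for example $\Sigma_{\rm p}$, $\Sigma_{\rm w}$, or $\Sigma_{\rm c}$ under Assumption 2. Suppose that the decision variables satisfy (9). Put $Y=W^{-1}$, and let $U$ and $V$ be any square matrices with $UV^T=I-XY$. Then

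$$
\begin{bmatrix}\tilde KY&L\\\tilde MY&N\end{bmatrix}=\begin{bmatrix}U&0\\0&I\end{bmatrix}\begin{bmatrix}A_\Psi&B_\Psi\\C_\Psi&D_\Psi\end{bmatrix}\begin{bmatrix}V^T&0\\0&I\end{bmatrix} \tag{12}
$$

determines a unique model $G$ of the form (2). Its matrix $A_\Psi$ is Schur, and

$$
\|H(u)_T-G(u)_T\|_{\ell_2}\le\Phi\|u_T\|_{\ell_2}\qquad\text{for all }u\in\mathcal U,\ T\ge0. \tag{13}
$$

In particular, $\Phi_{\rm AE}^{\mathcal U,\mathcal G}\le\Phi$.

*Proof.* Since $UV^T=-RY$ is invertible, so are $U$ and $V$, and (12) determines $G$. Use the model state $\eta=YV^{-T}x_\Psi=-R^{-1}Ux_\Psi$. By (12), $UA_\Psi x_\Psi=\tilde K\eta$ and $C_\Psi x_\Psi=\tilde M\eta$, so $G$ reads

$$
\eta(t+1)=-R^{-1}\big(\tilde K\eta(t)+Lu(t)\big),\qquad y_\Psi(t)=\tilde M\eta(t)+Nu(t),\qquad\eta(0)=0. \tag{14}
$$

*Error bound.* For $u\in\mathcal U$, apply Lemma 5 with $\zeta=z(x(t),u(t))$, $\eta=\eta(t)$, and $w=F^*\zeta=x(t+1)$. Then $\eta^+=\eta(t+1)$ and $e=y(t)-y_\Psi(t)$. Moreover, $q(\zeta,w)\le0$, because $F^*\in\Sigma_F$ and $\sigma_ip_i\le0$ on $\mathbb P$. Summing (11) over $t=0,\dots,T$ gives

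$$
0\le\lambda\big(x(T+1),\eta(T+1)\big)\le\sum_{t=0}^T\Big(\Phi\|u(t)\|^2-\tfrac1\Phi\|y(t)-y_\Psi(t)\|^2\Big),
$$

which is (13).

*Stability.* Fix $\varepsilon>0$ so small that $\varepsilon\,q(0,w)\le\|w\|_R^2$ for all $w$. For any $\eta$, apply Lemma 5 with $\zeta=0$ and $w=-\varepsilon\eta^+$, where now $\eta^+=-R^{-1}\tilde K\eta$. This gives

$$
(1+2\varepsilon)\|\eta^+\|_R^2\le\lambda(-\varepsilon\eta^+,\eta^+)\le\|\eta\|_R^2+\varepsilon^2q(0,\eta^+)\le\|\eta\|_R^2+\varepsilon\|\eta^+\|_R^2.
$$

Thus $(1+\varepsilon)\|\eta^+\|_R^2\le\|\eta\|_R^2$, so $-R^{-1}\tilde K$ is a strict contraction in the norm $\|\cdot\|_R$. By (14), it is similar to $A_\Psi$, which is therefore Schur. ∎

We add two comments. First, $(\eta,x-\eta)$ are the coordinates that the two congruences of [1] produce, and evaluation at $(v,-s)$ is the elementary half of a Schur complement argument. The proof is shorter because (10) supplies the storage function from the start. It does not have to be reconstructed from $X,Y,U,V$, and there is no second matrix inequality to which (9) must be shown equivalent. Second, (14) is an explicit realization of the model, so the factorization of $I-XY$ in [1, Algorithm 11] can be omitted.

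**Remark 7 (A smaller LMI).** The proof of Theorem 6 uses (9) only through (11) and $W,R\succ0$. Since $R(w-\eta^+)=\tilde K\eta+Lu+Rw$, a Schur complement shows that, for $R\succ0$, the validity of (11) for all $(\eta,\zeta,w)$ is equivalent to

$$
\begin{bmatrix}Q_0&\Omega_0^T\\\Omega_0&\operatorname{diag}(R,\Phi I)\end{bmatrix}\succeq0,\qquad\Omega_0=\begin{bmatrix}\tilde K&LT_u&R\\-\tilde M&H^*-NT_u&0\end{bmatrix}.
$$

Here $Q_0$ is the matrix of the quadratic form

$$
(\eta,\zeta,w)\mapsto\lambda(T_x\zeta,\eta)-\|w\|_W^2+\Phi\|T_u\zeta\|^2+q(\zeta,w).
$$

This LMI holds whenever (9) does, and together with $W,R\succ0$ it gives the same conclusions. It has $2n_x$ fewer rows than the second LMI in (9). It also omits $\tau_x$, the multiplier of the equality constraint that is relaxed for numerical reasons in [1, Remark 12].

## V. Extension to integral quadratic constraints

The same substitution applies to other quadratic supply rates. Let the model (2) be driven by $(u,y)$ instead of $u$, and call its output $r_2$. Let $r_1=D_0(u,y)$ for a given matrix $D_0$, and let

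$$
\Pi=\begin{bmatrix}M_1&M_2\\M_2^T&M_3\end{bmatrix}
$$

be symmetric with $M_3\prec0$. Let $T_{uy}$ be the matrix with $T_{uy}\zeta=(T_u\zeta,H^*\zeta)$. With $L$, $\tilde M$, and $N$ of matching sizes, modify (7)–(9) as follows:

- In (7), replace $\Phi\|T_u\zeta\|^2$ by $r_1^TM_1r_1+2r_1^TM_2r_2$, where $r_1=D_0T_{uy}\zeta$ and $r_2=\tilde M\xi_1+NT_{uy}\zeta$.
- In (8), replace $LT_u$ by $LT_{uy}$, and the last block row by $[\,\tilde M\ \ 0\ \ NT_{uy}\ \ 0\,]$.
- In (9), replace $\Phi I$ by $-M_3^{-1}$.

These are the conditions of [1, Corollary 13], up to three apparent misprints in its arXiv version: the sign of $M_3^{-1}$, an identity in place of $Y^{-1}$, and a missing transpose on $M_2$.

**Corollary 8 (Hard IQCs).** Let (5) hold, let $F^*\in\Sigma_F$, and suppose that the modified LMIs hold. Then the filter given by (12) has a Schur state matrix, and $r=(r_1,r_2)$ satisfies $\sum_{t=0}^Tr(t)^T\Pi r(t)\ge0$ for all $u\in\mathcal U$ and $T\ge0$.

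*Proof.* In the proof of Lemma 5, take $\eta^+=-R^{-1}(\tilde K\eta+LT_{uy}\zeta)$ and $s=(\eta^+,\,w-\eta^+,\,-M_3r_2)$. Again $\Omega v=Ds$, now with $D=\operatorname{diag}(\mathcal P,-M_3^{-1})$. Hence

$$
\lambda(w,\eta^+)-\lambda(x,\eta)\le r^T\Pi r+q(\zeta,w).
$$

Summation along a trajectory gives the IQC. For $\zeta=0$, we have $r^T\Pi r=r_2^TM_3r_2\le0$, so the stability argument of Theorem 6 applies unchanged. ∎

## VI. Conclusions

Under the assumptions of [1], the data-driven bound on the AE-NLM follows from the single inequality (11), which is obtained by evaluating the LMI at an explicit vector. Along trajectories of the plant, (11) gives the error bound, and at $\zeta=0$ it gives the stability of the linear model. We have not addressed how conservative the LMI is, nor the asymptotic consistency results of [1], which the theorem does not use.

## References

[1] T. Martin and F. Allgöwer, "Data-driven inference on optimal input-output properties of polynomial systems with focus on nonlinearity measures," *IEEE Trans. Autom. Control*, vol. 68, pp. 2832–2847, 2023. arXiv:2103.10306.

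[2] F. Allgöwer, "Definition and computation of a nonlinearity measure," in *Proc. IFAC Symp. Nonlinear Control Systems Design*, 1995.

[3] T. Schweickhardt, *Nonlinearity Assessment and Linear Control of Nonlinear Systems*, dissertation, University of Stuttgart, 2006.

[4] H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, "From noisy data to feedback controllers: non-conservative design via a matrix S-lemma," *IEEE Trans. Autom. Control*, vol. 67, 2022. arXiv:2006.00870.

[5] T. Martin and F. Allgöwer, "Dissipativity verification with guarantees for polynomial systems from noisy input-state data," *IEEE Control Syst. Lett.*, vol. 5, 2021.

[6] T. Martin, T. B. Schön, and F. Allgöwer, "Guarantees for data-driven control of nonlinear systems using semidefinite programming: A survey," *Annu. Rev. Control*, vol. 56, 100911, 2023.

[7] C. Scherer, P. Gahinet, and M. Chilali, "Multiobjective output-feedback control via LMI optimization," *IEEE Trans. Autom. Control*, vol. 42, pp. 896–911, 1997.

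[8] I. Masubuchi, A. Ohara, and N. Suda, "LMI-based controller synthesis: a unified formulation and solution," *Int. J. Robust Nonlinear Control*, vol. 8, pp. 669–686, 1998.

[9] C. Scherer and S. Weiland, *Linear Matrix Inequalities in Control*, lecture notes, Dutch Institute of Systems and Control.

[10] J. C. Geromel and M. C. de Oliveira, "$H_2$ and $H_\infty$ robust filtering for convex bounded uncertain systems," *IEEE Trans. Autom. Control*, vol. 46, pp. 100–107, 2001.

[11] M. C. de Oliveira and Y. Zheng, "Convex parameterization of stabilizing controllers and its LMI-based computation via filtering," arXiv:2203.17145, 2022.

[12] R. Bhattacharya and F. Biertümpfel, "Robust $\mathcal H_\infty$ observer design via Finsler's lemma and IQCs," arXiv:2604.03989, 2026.

[13] H. J. van Waarde, M. K. Camlibel, P. Rapisarda, and H. L. Trentelman, "Data-driven dissipativity analysis: application of the matrix S-lemma," arXiv:2109.02090, 2021.

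[14] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Ration. Mech. Anal.*, vol. 45, pp. 321–351, 1972.
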